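\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tu}{\tilde u}
\newcommand{\tv}{\tilde v}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Optimal Modulus of Stability\\ for Lipschitz Measure Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
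\maketitle

\begin{abstract}
We determine, up to constant factors, how far apart the trajectories of two measure controls at Wasserstein distance $\eps$ can be. The time horizon, the compactly supported initial measure and a bound on the $\WW$-Lipschitz constants of the controls are fixed. The control system is Lipschitz, has a compact control set, and offers at least two velocities at each point of the initial support.

On the line the answer is $\sqrt\eps$ for every initial measure. In dimension $n\ge2$ it is $\inf_{0<r\le1}\{q(r)+\eps/r\}$, where $q(r)$ is the distance from the initial measure to the measures with $r$-separated finite support. Thus Lipschitz stability holds exactly when $n\ge2$ and the initial measure has finite support. We also let the Lipschitz constant $L$ of one of the two controls grow. For $n\ge 2$ the upper bound of order $\sqrt\eps$ persists. On the line, for a Dirac initial measure, the sharp bound becomes $\min\{1,\sqrt{L\eps}\}$.

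\medskip
\noindent\textbf{MSC 2020:} 34H05, 35Q93, 35R06, 49Q22, 93C73.
\end{abstract}

\section{Introduction}

A feedback law is never implemented exactly. For a Lipschitz feedback in an ordinary differential equation this does little harm. An error of size $\eps$, either in the control value or in the point where that value is applied, moves the trajectory by $O(\eps)$. We show that this usually fails when the state is a probability measure, and we find what replaces it.

A \textsl{measure control} $\tu$ assigns to each distribution $\mu$ of states a joint distribution $\tu[\mu]$ of states and controls. The notion was introduced in~\cite{DMRP}, on the basis of Piccoli's measure differential equations~\cite{P}. Garavello, Gong and Piccoli~\cite{GGP} study controls that are Lipschitz for a pseudo distance $\WW$, which compares control values along optimal plans between the states. Their stability theorem \cite[Theorem~6]{GGP} asserts that trajectories converge if the controls $\tu_k$ are uniformly $\WW$-Lipschitz and $\sup_\mu\WW(\tu_k[\mu],\tu[\mu])\to0$. It gives no rate. Moreover, $\WW$ compares $\tu_k[\mu]$ and $\tu[\mu]$ only at identical points of the state space. The Wasserstein distance $W(\tu_k[\mu],\tu[\mu])$ is smaller, and it allows for both kinds of error mentioned above.

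Several earlier results are close to ours. For continuity equations with Lipschitz velocities, stability is linear in the uniform distance of the velocities; see for instance~\cite{BF}. Measure differential equations may have several weak solutions, and different schemes may select different ones~\cite{P,CCDP}. Cavagnari, Savar\'e and Sodini~\cite{CSS1} prove convergence of the Euler scheme for fields that are dissipative in the quadratic Wasserstein metric. As they do, we use Kru\v{z}kov's doubling of the time variable. From their paper~\cite{CSS2} we take the idea of passing from optimal plans to arbitrary ones by moving atoms without collisions; see also~\cite{LS} on Lipschitz transformations of measures. Square-root upper bounds are known in two neighbouring problems. Blanchet, Larsson, Park and Wiesel~\cite{BLPW} use smoothing to bound the adapted Wasserstein distance by $C\sqrt W$ for measures with Lipschitz kernels. Bouchut and Perthame~\cite{BP} obtain a square-root dependence of entropy solutions on the flux. We know of no earlier lower bound for the stability of measure controls, nor of an estimate adapted to the initial measure.

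Our main result concerns a Lipschitz system with compact control set, and a compactly supported initial measure $\bar\mu$. We assume that at least two velocities are available at each point of $\spt\bar\mu$. Let $\omega(\eps)$ be the largest deviation on $[0,T]$ between trajectories starting at $\bar\mu$, over pairs of controls with $\WW$-Lipschitz constant at most $K$ and Wasserstein distance at most $\eps\le1$. We prove that
\[
\omega(\eps)\asymp\sqrt\eps\quad(n=1),\qquad
\omega(\eps)\asymp\inf_{0<r\le1}\Big\{q(r)+\frac\eps r\Big\}\quad(n\ge2),
\]
where $q(r)$ is the distance from $\bar\mu$ to the measures with $r$-separated finite support. For $n\ge2$ every H\"older exponent in $[\frac12,1]$ occurs, and an exponent above $\frac12$ forces $\bar\mu$ to be purely atomic.

We also determine how far the uniform Lipschitz hypothesis of~\cite{GGP} can be relaxed when the limit control is $\WW$-Lipschitz and convergence is measured by $W$. For $n\ge2$ the approximating controls need only be $\WW$-continuous. For $n=1$ their Lipschitz constants $L_k$ and errors $\eps_k$ may satisfy any relation with $L_k\eps_k\to0$, and for Dirac initial data this condition is optimal. Finally, a limit of trajectories of uniformly $\WW$-Lipschitz controls is the trajectory of a measure control with the same constant. This sharpens \cite[Theorem~7]{GGP}.

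Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:plans} extends the Lipschitz condition to further transference plans. Upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and combined in Section~\ref{sec:modulus}. Section~\ref{sec:closure} treats the set of trajectories. The facts on optimal transport that we use are collected in Appendix~\ref{sec:app}.

\section{Control Systems and Measure Controls}\label{sec:setting}

We consider the system $\dot x=f(x,u)$, with $x\in\R^n$ and $u\in U$. We fix $T>0$, $K>0$ and a measure $\bar\mu$ in $\PP_c(\R^n)$, the set of compactly supported probability measures. The first two assumptions below are those of~\cite{GGP} and hold throughout. The third is used only for lower bounds.
\begin{enumerate}[align=left]
\item[\textbf{(H-1)}] $(U,d)$ is a compact metric space. Its diameter is denoted by $D$.
\item[\textbf{(H-2)}] $|f(x,u)-f(y,u')|\le L_f\,(|x-y|+d(u,u'))$ for some $L_f>0$ and all $x,y,u,u'$.
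\item[\textbf{(ND)}] For every $x\in\spt\bar\mu$ the map $u\mapsto f(x,u)$ is not constant.
\end{enumerate}

\subsection{Measure Controls and Trajectories}

The Wasserstein distance $W$ and the pseudo distance $\WW$ are defined in Appendix~\ref{sec:app}.

\begin{definition}
A measure control is a map $\tu\colon\PP_c(\R^n)\to\PP_c(\R^n\times U)$ such that $\tu[\mu]$ has first marginal $\mu$. It is $\WW$-continuous if $W(\mu_k,\mu)\to0$ implies $\WW(\tu[\mu_k],\tu[\mu])\to0$. It belongs to the class $\CC_L$ if
\[
\WW(\tu[\mu],\tu[\nu])\le L\,W(\mu,\nu)\qquad\text{for all }\mu,\nu\in\PP_c(\R^n).
\]
\end{definition}

We recall the Lattice Approximate Solutions (LAS) of \cite[Definition~3.1]{P}. Let $h=1/N$, and let $\lfloor\cdot\rfloor_h$ round each coordinate down to $h\mathbb Z$. The measure $\mu^N_0$ is the image of the initial datum under $\lfloor\cdot\rfloor_{h^2}$. Then $\mu^N_{l+1}=E^{\tu}_N\mu^N_l$, where $E^{\tu}_N\mu$ is the image of $\tu[\mu]$ under
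\[
(x,u)\mapsto x+h\lfloor f(x,u)\rfloor_h .
\]
The LAS equals $\mu^N_l$ at time $lh$, and between these times its atoms move at constant velocity.

As in the stability theorem of~\cite{GGP}, a \textsl{trajectory} of $\tu$ is a uniform limit on $[0,T]$ of a subsequence of LAS. If $\tu$ is $\WW$-continuous, trajectories exist and are weak solutions:
\begin{equation}\label{eq:weak}
\int\varphi\dd(\mu_t-\mu_0)=\int_0^t\!\!\int\nabla\varphi(x)\cdot f(x,u)\dd\tu[\mu_s]\dd s
\qquad\text{for all }\varphi\in C_c^\infty(\R^n).
\end{equation}
See \cite[Theorem~3.1 and its proof]{P} and \cite[Theorem~4]{GGP}.

Balls are closed, and $B_\rho=B(0,\rho)$. Fix $\rho$ with $\spt\bar\mu\subset B_\rho$. We have $|f(x,u)|\le C_f(1+|x|)$ for some $C_f$. Hence there is $R$ such that all LAS, and all curves with $|\dot x|\le C_f(1+|x|)$, that start in $B_{\rho+2}$ stay in $B_R$ up to time $T+1$. Let $M=\max_{B_R\times U}|f|$.

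Unless stated otherwise, positive constants $c,C,c_0,\dots$ depend only on $n$, $U$, $f$, $\bar\mu$, $K$ and $T$. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Distance between Controls}

For measure controls $\tu,\tv$ we set
\[
\Delta(\tu,\tv)=\sup_{\mu\in\PP_c(\R^n)}W(\tu[\mu],\tv[\mu]).
\]
The same supremum over $\PP(B_R)$ is denoted by $\Delta_R(\tu,\tv)$. Upper bounds will be proved for $\Delta_R$ and lower bounds for $\Delta$. If $\mu\in\PP(B_R)$ and $\psi\colon\spt\mu\to B_1$ is Lipschitz, then
\begin{equation}\label{eq:test}
\Big|\int\psi(x)\cdot f(x,u)\dd(\tu[\mu]-\tv[\mu])\Big|\le(L_f+M\lip\psi)\,\Delta_R(\tu,\tv).
\end{equation}

A set is \textsl{$r$-separated} if its distinct points are at distance at least $r$. For $r,\eps\in(0,1]$ define
\begin{align*}
q(r)&=\inf\{W(\bar\mu,\sigma)\colon\spt\sigma\text{ is finite and $r$-separated}\},\\
\EE(\eps)&=\inf_{0<r\le1}\{q(r)+\eps/r\}.
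\end{align*}
Equivalently, $q(r)$ is the infimum of $\int\dist(x,S)\dd\bar\mu$ over finite $r$-separated sets $S$. The function $q$ is nondecreasing, and a grid shows that $q(r)\le\sqrt n\,r$.

\section{Measure Controls along Transference Plans}\label{sec:plans}

The definition of $\CC_L$ gives information along some optimal plan. In this section we show that the plan can be prescribed. The method is that of \cite[Sections~6 and~7]{CSS2}.

\begin{prop}\label{prop:lift}
Let $\tu\in\CC_L$, and let $\gamma$ be a plan between $\mu,\nu\in\PP_c(\R^n)$. If $n=1$, assume that $\gamma$ is the monotone plan. Then there is a plan $S$ between $\tu[\mu]$ and $\tu[\nu]$ whose $(x,y)$-marginal is $\gamma$ and such that
\[
\int d(u,u')\dd S(x,u,y,u')\le L\int|x-y|\dd\gamma .
\]
\end{prop}

\begin{proof}
By~\eqref{eq:WW}, $\tu$ is continuous for $W$. By compactness, the conclusion is therefore preserved under weak limits of plans $\gamma$ supported in a fixed ball. So we may assume that $\gamma=\frac1k\sum_{i=1}^k\delta_{(x_i,y_i)}$, and that the points $z_i(\theta)=(1-\theta)x_i+\theta y_i$ are distinct for each $\theta\in[0,1]$. Indeed, for $n=1$ we can take both $(x_i)$ and $(y_i)$ strictly increasing. For $n\ge2$ a small perturbation makes $x_i-x_j$ and $y_i-y_j$ linearly independent for all $i\ne j$.

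Write $\tu[\frac1k\sum_i\delta_{z_i(\theta)}]=\frac1k\sum_i\delta_{z_i(\theta)}\otimes p_i(\theta)$ with $p_i(\theta)\in\PP(U)$. If $|\theta-\theta'|$ is below a positive threshold, then $z_i(\theta')$ is the unique point nearest to $z_i(\theta)$ among the $z_j(\theta')$. Matching equal indices is then the only optimal plan, so
\[
\sum_iW(p_i(\theta),p_i(\theta'))\le L|\theta-\theta'|\sum_i|x_i-y_i|.
\]
Summing over a fine partition of $[0,1]$ gives the same inequality for $\theta=0$ and $\theta'=1$. It remains to couple each $p_i(0)$ optimally with $p_i(1)$.
\end{proof}

Let $b^{\tu}[\mu](x)$ be the conditional mean of $f(x,u)$ given $x$ under $\tu[\mu]$, and put $\Lambda=L_f(1+K)$.

\begin{prop}\label{prop:mean}
Let $n\ge2$ and $\tu\in\CC_K$. Each $b^{\tu}[\mu]$ has a $\Lambda$-Lipschitz version. Moreover, for every plan $\gamma$ between $\mu,\nu\in\PP_c(\R^n)$,
\begin{equation}\label{eq:mean}
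\int\big|b^{\tu}[\mu](x)-b^{\tu}[\nu](y)\big|\dd\gamma\le\Lambda\int|x-y|\dd\gamma .
\end{equation}
\end{prop}

\begin{proof}
Suppose first that $\gamma=\frac1k\sum_i\delta_{(x_i,y_i)}$, with distinct $x_i$ and distinct $y_i$. Then $x$ and $y$ determine each other, so \eqref{eq:mean} follows from Proposition~\ref{prop:lift} and Jensen's inequality. Apply this with $\nu=\mu$ and the plan that exchanges two atoms and fixes the others. It shows that $b^{\tu}[\mu]$ is $\Lambda$-Lipschitz on $\spt\mu$. By Kirszbraun's theorem it extends to $\R^n$ with the same constant.

Approximate a general $\gamma$ by such plans, with marginals $\mu_k,\nu_k$ supported in a fixed ball. Along a subsequence, the extensions of $b^{\tu}[\mu_k]$ and $b^{\tu}[\nu_k]$ converge locally uniformly to $\Lambda$-Lipschitz maps. These are versions of $b^{\tu}[\mu]$ and $b^{\tu}[\nu]$, because $\tu[\mu_k]\to\tu[\mu]$ and $\tu[\nu_k]\to\tu[\nu]$. Now pass to the limit in~\eqref{eq:mean}.
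\end{proof}

Let $n\ge2$, $\tu\in\CC_K$ and $\mu_0\in\PP(B_{\rho+2})$. By~\eqref{eq:mean}, Picard iteration in $L^1(\mu_0;\R^n)$ solves
\begin{equation}\label{eq:lag}
\dot X_t=b^{\tu}[(X_t)_\#\mu_0]\circ X_t,\qquad X_0=\mathrm{id}.
\end{equation}
The iterates stay bounded, since they satisfy $1+|X_t|\le(\rho+3)e^{C_ft}$. The curve $(X_t)_\#\mu_0$ lies in $\PP(B_R)$ and satisfies~\eqref{eq:weak}.

\section{Stability Estimates}\label{sec:upper}

This section contains the upper bounds. On the line we must work with the LAS themselves, because there \eqref{eq:weak} does not determine the trajectory.

\begin{theorem}\label{thm:upper}
Assume \textup{(H-1)} and \textup{(H-2)}. Let $\tu\in\CC_K$ and $\eps\in(0,1]$, and let $\tv$ be a $\WW$-continuous measure control with $\Delta_R(\tu,\tv)\le\eps$. Let $\mu_t,\nu_t$ be trajectories of $\tu,\tv$ with $\mu_0,\nu_0\in\PP(B_{\rho+2})$. The following hold for $t\in[0,T]$.
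\begin{enumerate}[label=\textup{(\roman*)}]
\item If $n\ge2$, then $W(\mu_t,\nu_t)\le C\big(W(\mu_0,\nu_0)+\sqrt\eps\big)$. This also holds for all weak solutions with values in $\PP(B_R)$.
\item If $n\ge2$, $\tv\in\CC_K$ and $\mu_0=\nu_0=\bar\mu$, then $W(\mu_t,\nu_t)\le C\,\EE(\eps)$.
\item If $n=1$ and $\tv\in\CC_L$ with $L\ge1$, then $W(\mu_t,\nu_t)\le C\big(W(\mu_0,\nu_0)+\sqrt{L\eps}\big)$, with $C$ independent of $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: proof of (i).}
Let $\delta>0$, and let $\varrho$ be an even smooth probability density supported in $B_\delta$, with $\|\nabla\varrho\|_1\le C/\delta$. Put
\[
w(t)=W(\mu_t*\varrho,\nu_t*\varrho)=\max_{\lip\phi\le1}\int\phi*\varrho\dd(\mu_t-\nu_t).
\]
Then $w(t)\le W(\mu_t,\nu_t)\le w(t)+2\delta$. By~\eqref{eq:weak} and the continuity of the controls, each function of $t$ under the maximum is $C^1$ and $2M$-Lipschitz. Hence $w$ is Lipschitz. If $w$ is differentiable at $t\in(0,T)$ and $\phi$ is a maximizer at $t$, then
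\[
w'(t)=\int\psi\cdot f\dd(\tu[\mu_t]-\tv[\nu_t]),\qquad\psi=\nabla\phi*\varrho .
\]

By gluing, there are random pairs $(X,\xi)\sim\mu_t\otimes\varrho$ and $(Y,\xi')\sim\nu_t\otimes\varrho$ such that $X+\xi$ and $Y+\xi'$ are optimally coupled. Almost surely $\phi$ is differentiable at both points, and $\phi(X+\xi)-\phi(Y+\xi')$ equals their distance. Thus the two gradients coincide: if the points differ, both are the unit vector pointing from the second to the first. By~\eqref{eq:mean},
\begin{align*}
\int\psi\cdot f\dd(\tu[\mu_t]-\tu[\nu_t])
&=\E\,\nabla\phi(X+\xi)\cdot\big(b^{\tu}[\mu_t](X)-b^{\tu}[\nu_t](Y)\big)\\
&\le\Lambda\,(w(t)+2\delta).
\end{align*}
Adding \eqref{eq:test} at $\nu_t$ gives $w'\le\Lambda(w+2\delta)+(L_f+C/\delta)\eps$. Gronwall's lemma with $\delta=\sqrt\eps$ proves (i).

Take $\tv=\tu$ and let $\eps\to0$. It follows that the trajectory of $\tu$ is unique, is Lipschitz in its initial datum, and is given by~\eqref{eq:lag}.

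\medskip\noindent\textbf{Step 2: proof of (ii).}
Let $\sigma$ have finite $r$-separated support, with $r\le1$. Move all atoms outside $B_{\rho+1}$ to one point of norm $\rho+2$. This preserves the separation and multiplies $W(\bar\mu,\sigma)$ by at most $2\rho+2$. So we may assume $\sigma\in\PP(B_{\rho+2})$.

Let $X_t,Y_t$ solve \eqref{eq:lag} for $\tu,\tv$ with initial datum $\sigma$, and put $\sigma_t=(X_t)_\#\sigma$. Since $b^{\tu}[\sigma_t]$ is $\Lambda$-Lipschitz, $\spt\sigma_t$ is $e^{-\Lambda T}r$-separated. Hence every map $\psi\colon\spt\sigma_t\to B_1$ is $C/r$-Lipschitz, and \eqref{eq:test} gives
\[
\big\|b^{\tu}[\sigma_t]-b^{\tv}[\sigma_t]\big\|_{L^1(\sigma_t)}\le C\eps/r .
\]
By \eqref{eq:mean} for $\tv$ and Gronwall's lemma, $\|X_t-Y_t\|_{L^1(\sigma)}\le C\eps/r$. Lipschitz dependence on the initial datum now gives $W(\mu_t,\nu_t)\le C(W(\bar\mu,\sigma)+\eps/r)$. Take the infimum over $\sigma$ and $r$.

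\medskip\noindent\textbf{Step 3: one step of the scheme on the line.}
For $\delta>0$ put $\eta(z)=\sqrt{z^2+\delta^2}$, so that $|\eta'|\le1$ and $0\le\eta''\le1/\delta$. Let
\begin{equation}\label{eq:H}
H(\mu,\nu)=\min_\gamma\int\eta(x-y)\dd\gamma ,
\end{equation}
where $\gamma$ ranges over the plans between $\mu$ and $\nu$. The monotone plan attains the minimum. Moreover $W\le H\le W+\delta$, and $H$ is $1$-Lipschitz in each argument.

Let $(X,Y)$ be the monotone coupling of $\mu,\nu\in\PP(B_R)$. We compare the two controls at an intermediate measure, namely the law $\zeta$ of
\[
Z=\theta X+(1-\theta)Y,\qquad\theta=\frac1{2L}.
\]
If $(x,y)$ and $(x',y')$ lie in the support of the coupling, monotonicity gives
\[
|z-z'|=\theta|x-x'|+(1-\theta)|y-y'|\ge\theta\,(|x-x'|+|y-y'|).
\]
Hence $X$ and $Y$ are functions of $Z$, and $\eta'(X-Y)=\psi(Z)$ with $|\psi|\le1$ and $\lip\psi\le2L/\delta$.

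The couplings $(X,Z)$ and $(Y,Z)$ are monotone. By Proposition~\ref{prop:lift} and gluing, there are $U$-valued random variables such that
\[
(X,A)\sim\tu[\mu],\quad(Z,\hat A)\sim\tu[\zeta],\quad(Z,\hat A')\sim\tv[\zeta],\quad(Y,A')\sim\tv[\nu],
\]
and
\begin{align*}
\E|f(X,A)-f(Z,\hat A)|&\le\Lambda\,\E|X-Z|\le\Lambda W(\mu,\nu),\\
\E|f(Y,A')-f(Z,\hat A')|&\le L_f(1+L)\,\theta\,W(\mu,\nu)\le L_fW(\mu,\nu).
\end{align*}
Together with \eqref{eq:test} at $\zeta$, this yields
\[
\E\,\eta'(X-Y)\big(f(X,A)-f(Y,A')\big)\le(\Lambda+L_f)H(\mu,\nu)+\eps',
\]
where $\eps'=(L_f+2ML/\delta)\eps$.

Let $h=1/N$ and $h'=1/N'$. Use the couplings $(X+h\lfloor f(X,A)\rfloor_h,Y)$ and $(X,Y+h'\lfloor f(Y,A')\rfloor_{h'})$ in~\eqref{eq:H}. By Taylor's formula,
\begin{multline}\label{eq:onestep}
\frac{H(E_N^{\tu}\mu,\nu)-H(\mu,\nu)}h+\frac{H(\mu,E_{N'}^{\tv}\nu)-H(\mu,\nu)}{h'}\\
\le(\Lambda+L_f)H(\mu,\nu)+\eps'+(h+h')(1+M^2/\delta).
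\end{multline}

\medskip\noindent\textbf{Step 4: proof of (iii).}
Apply \eqref{eq:onestep} to $\mu^N_{\lfloor Nt\rfloor}$ and $\nu^{N'}_{\lfloor N's\rfloor}$, and let $N,N'\to\infty$ along the subsequences that define the two trajectories. The values of $H$ converge uniformly to the continuous function $\Phi(t,s)=H(\mu_t,\nu_s)$. Therefore
\[
(\partial_t+\partial_s)\Phi\le(\Lambda+L_f)\Phi+\eps'
\]
in the sense of distributions on $(0,T)^2$. Mollify, integrate along the diagonal, and remove the mollification. This gives $\Phi(t,t)\le C(\Phi(0,0)+\eps')$. The choice $\delta=\sqrt{L\eps}$ proves (iii).
\end{proof}

In particular, in every dimension a $\WW$-Lipschitz control has only one trajectory starting at $\bar\mu$. For two such controls, with trajectories $\mu_t,\nu_t$ starting at $\bar\mu$, we write
\[
\dev(\tu,\tv)=\max_{t\in[0,T]}W(\mu_t,\nu_t).
\]

\begin{remark}
Suppose that $\tu,\tv\in\CC_K$ satisfy the stronger condition $\sup_\mu\WW(\tu[\mu],\tv[\mu])\le\eps$ used in~\cite{GGP}. Then the left side of \eqref{eq:test} is at most $L_f\eps$, whatever $\lip\psi$ is. We may thus let $\delta\to0$ in the proof, and obtain $\dev(\tu,\tv)\le C\eps$.
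\end{remark}

\section{Lower Bounds}\label{sec:lower}

Throughout this section we assume (ND). The examples rest on one mechanism. Shifting a fraction $r$ of the control values over a distance $r$ costs $r^2$ in the Wasserstein distance, but changes the mean velocity by $r$. We must keep the cost small at \emph{every} measure $\mu$, and make the change of velocity actually displace the given measure $\bar\mu$.

Fix $u_0\in U$. By compactness there are $c_0>0$ and further distinct controls $u_1,\dots,u_I$ such that the fields
\[
g_i=f(\cdot,u_i)-f(\cdot,u_0)
\]
satisfy $\max_i|g_i|\ge c_0$ on $\spt\bar\mu$. We may assume that $g_1$ does not vanish identically there. Each $g_i$ is $2L_f$-Lipschitz and bounded by $L_fD$. Let $\bar u$ be the uniform measure on $\{u_0,\dots,u_I\}$, and let $\bar f=\int f(\cdot,u)\dd\bar u$. Two probability measures on this finite set can be coupled, measurably in their weights, at a cost of at most $D/2$ times their $\ell^1$ distance. We use this to bound $\WW$.

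Put $r_0=\min\{\frac1{12},\frac{c_0}{48L_f}\}$. For $r\in(0,r_0]$ choose a maximal $r$-separated subset $\{z_j\}$ of $\spt\bar\mu$. The balls $B(z_j,r)$ cover $\spt\bar\mu$. By a volume count and greedy colouring, the indices split into at most $C$ \textsl{classes} $J$ with the following properties:
\begin{itemize}
\item the points $z_j$, $j\in J$, are $27r$-separated;
\item there is one index $i$ with $|g_i(z_j)|\ge c_0$ for all $j\in J$;
\item if $n=1$, these numbers $g_i(z_j)$ all have the same sign.
\end{itemize}
We use the cutoffs
\[
\chi_{j,k}(x)=\min\{1,(k+1-|x-z_j|/r)_+\}.
\]
They are $1/r$-Lipschitz, equal $1$ on $B(z_j,kr)$, and vanish outside $B(z_j,(k+1)r)$.

\subsection{Dimension at Least Two}

\begin{theorem}\label{thm:lowerN}
Let $n\ge2$, and assume \textup{(H-1)}, \textup{(H-2)} and \textup{(ND)}. There is $\tu\in\CC_K$ with the following property. For every $\eps\in(0,1]$ some $\tv\in\CC_K$ satisfies $\Delta(\tu,\tv)\le\eps$ and $\dev(\tu,\tv)\ge c\,\EE(\eps)$.
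\end{theorem}

\begin{proof}
In this proof $\|\cdot\|_1$ is the norm of $L^1(\bar\mu)$.

\medskip\noindent\textbf{Step 1: a reference control with a clock.}
The perturbation has to travel with the mass, although measure controls do not depend on time. We therefore arrange that time can be read from the state.

Choose a $1$-Lipschitz bump $\beta\colon\R^n\to[0,1]$ with $\int\beta g_1\dd\bar\mu\ne0$. Then choose $0<\vartheta\le\min\{\frac1{2(I+1)},\frac K{2D}\}$ such that $e=\int(\bar f+\vartheta\beta g_1)\dd\bar\mu\ne0$. Define
\[
\tu[\mu]=\mu\otimes\bar u+\vartheta\,(\beta\mu)\otimes(\delta_{u_1}-\delta_{u_0}).
\]
Then $\tu\in\CC_{K/2}$. Let $b$ be the composition of $\bar f+\vartheta\beta g_1$ with the projection onto $B_R$. It is bounded and Lipschitz. If $\Psi_t$ is its flow, the trajectory of $\tu$ is $\mu_t=(\Psi_t)_\#\bar\mu$.

The function $G(t)=\int e\cdot x\dd\mu_t$ is $C^1$, with $G'(0)=|e|^2$. Fix $t_1\in(0,T]$ such that, for $t\in[0,t_1]$, we have $G'(t)\ge|e|^2/2$ and the maps $\Psi_{\pm t}$ are $2$-Lipschitz. Let $\tau(\mu)\in[0,t_1]$ be the time at which $G$ is closest to $\int e\cdot x\dd\mu$. Then $\tau$ is Lipschitz for $W$, and $\tau(\mu_t)=t$ on $[0,t_1]$.

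\medskip\noindent\textbf{Step 2: reduction to a static problem.}
Call a family of Borel functions $\alpha[\mu]\colon\R^n\to[-1,1]$, $\mu\in\PP_c(\R^n)$, \textsl{admissible} if
\begin{align}
\int|\alpha[\mu](x)-\alpha[\nu](y)|\dd\gamma&\le104\int|x-y|\dd\gamma,\label{eq:adm1}\\
\Big|\int\varphi\,\alpha[\mu]\dd\mu\Big|&\le\eps\,(\|\varphi\|_\infty+6\lip\varphi)\label{eq:adm2}
\end{align}
for all $\mu,\nu$, all plans $\gamma$ between them, and all bounded Lipschitz $\varphi$. Given such a family, an index $i$ and $0<\kappa\le\frac1{2(I+1)}$, set
\begin{align*}
\tilde\alpha[\mu]&=\alpha\big[(\Psi_{-\tau(\mu)})_\#\mu\big]\circ\Psi_{-\tau(\mu)},\\
\tv[\mu]&=\tu[\mu]+\kappa\,(\tilde\alpha[\mu]\,\mu)\otimes(\delta_{u_i}-\delta_{u_0}).
\end{align*}
All weights are nonnegative, so $\tv$ is a measure control. We have
\[
|\Psi_{-\tau(\mu)}(x)-\Psi_{-\tau(\nu)}(y)|\le2|x-y|+CW(\mu,\nu).
\]
Thus $\tilde\alpha$ satisfies \eqref{eq:adm1} with a constant $C$, and $\tv\in\CC_{K/2+C\kappa}$. If $\Phi$ is $1$-Lipschitz on $\R^n\times U$, then $(\Phi(\cdot,u_i)-\Phi(\cdot,u_0))\circ\Psi_{\tau(\mu)}$ is $4$-Lipschitz and bounded by $D$. So \eqref{eq:adm2} gives $\Delta(\tu,\tv)\le\kappa(D+24)\eps$. We fix $\kappa$, independently of $\alpha$, $i$ and $\eps$, so that $\tv\in\CC_K$ and $\Delta(\tu,\tv)\le\eps$.

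Write $\bar\alpha=\alpha[\bar\mu]$. We claim that, for $t\in[0,t_1]$,
\begin{equation}\label{eq:static}
\dev(\tu,\tv)\ge\tfrac12W\big((\mathrm{id}+t\kappa\bar\alpha g_i)_\#\bar\mu,\bar\mu\big)-C_1t^2\|\bar\alpha\|_1 .
\end{equation}
Let $Y_t$ solve \eqref{eq:lag} for $\tv$, and put $\nu_t=(Y_t)_\#\bar\mu$ and $Z_t=Y_t-\Psi_t$. Since $\tilde\alpha[\mu_t]\circ\Psi_t=\bar\alpha$,
\begin{align*}
\dot Z_t-\kappa\bar\alpha g_i={}&b(Y_t)-b(\Psi_t)+\kappa\big(\tilde\alpha[\nu_t](Y_t)-\tilde\alpha[\mu_t](\Psi_t)\big)g_i(Y_t)\\
&+\kappa\bar\alpha\,\big(g_i(Y_t)-g_i\big).
\end{align*}
The norm of the right side is at most $C\|Z_t\|_1+Ct\|\bar\alpha\|_1$. Gronwall's lemma gives $\|Z_t\|_1\le Ct\|\bar\alpha\|_1$, and hence $\|Z_t-t\kappa\bar\alpha g_i\|_1\le Ct^2\|\bar\alpha\|_1$. As $\Psi_t-\mathrm{id}$ is $Ct$-Lipschitz, we obtain
\[
\|Y_t-\Psi_t\circ(\mathrm{id}+t\kappa\bar\alpha g_i)\|_1\le C_1t^2\|\bar\alpha\|_1 .
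\]
This implies \eqref{eq:static}, because $\Psi_{-t}$ is $2$-Lipschitz.

The family $\alpha[\mu]=\eps\beta$ is admissible. Take $i=1$, bound $W$ in \eqref{eq:static} from below by the distance of the barycenters, and choose $t$ small. For this family we get
\begin{equation}\label{eq:linear}
\dev(\tu,\tv)\ge c\,\eps .
\end{equation}

\medskip\noindent\textbf{Step 3: $q(r)$ is bounded by local spreads.}
Fix $r\le r_0$. Let $m_{j,k}(\mu)$ be the barycenter of $\chi_{j,k}\mu$, or $z_j$ if this measure is zero. Put
\[
s_j=\int\chi_{j,4}(x)\,|x-m_{j,4}(\bar\mu)|\dd\bar\mu .
\]
We claim that $q(r)\le2\sum_js_j$.

Let $w_j>0$ and $y_j$ be the mass and the barycenter of $\bar\mu$ restricted to $B(z_j,r)$. Go through the points $y_j$ in order of nonincreasing $w_j$. Retain a point if it is at distance at least $r$ from all those retained before. The retained set $S$ is $r$-separated, and for every $j$ there is a retained $y_l$ with $w_l\ge w_j$ and $|y_l-y_j|<r$. Then $B(z_l,r)\subset B(z_j,4r)$, so $w_l|y_l-m_{j,4}(\bar\mu)|\le s_j$. Hence
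\[
\int_{B(z_j,r)}\dist(x,S)\dd\bar\mu\le s_j+w_j|m_{j,4}(\bar\mu)-y_l|\le2s_j ,
\]
and the claim follows by summing over $j$.

Consequently there are a class $J$, with its index $i$, and a coordinate unit vector $\xi$ such that
\begin{equation}\label{eq:spread}
\sum_{j\in J}\int\chi_{j,4}(x)\,|\xi\cdot(x-m_{j,4}(\bar\mu))|\dd\bar\mu\ge c_1q(r).
\end{equation}

\medskip\noindent\textbf{Step 4: admissible families at scale $r$.}
Assume $q(r)>0$, and let $\lambda=\min\{c_1q(r),\eps/r\}$. Given $k\in\{4,5\}$ and unit vectors $\xi_j$, define
\begin{gather*}
a_j[\mu](x)=\chi_{j,k}(x)\,\xi_j\cdot(x-m_{j,k}(\mu)),\qquad a[\mu]=\sum_{j\in J}a_j[\mu],\\
\alpha[\mu]=\frac{\lambda\,a[\mu]}{\max\{\lambda,\|a[\mu]\|_{L^1(\mu)}\}} .
\end{gather*}
The functions $a_j[\mu]$ are supported in the disjoint balls $B(z_j,6r)$. They are $13$-Lipschitz, are bounded by $12r\le1$, and have zero $\mu$-integral. Subtracting $\varphi(z_j)$ on each ball gives $|\int\varphi\,\alpha[\mu]\dd\mu|\le6r\lambda\lip\varphi$. This proves \eqref{eq:adm2}.

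To prove \eqref{eq:adm1}, let $(X,Y)\sim\gamma$ and write $a_j[\mu](X)-a_j[\nu](Y)=P_j+Q_j$, where
\[
P_j=a_j[\mu](X)-a_j[\mu](Y),\qquad Q_j=\chi_{j,k}(Y)\,\xi_j\cdot(m_{j,k}(\nu)-m_{j,k}(\mu)).
\]
The sum $P_j+Q_j$ has mean zero and $Q_j$ does not change sign. Thus $\E|Q_j|\le\E|P_j|$. For each outcome at most two of the $P_j$ are nonzero. Therefore
\[
\E|a[\mu](X)-a[\nu](Y)|\le52\,\E|X-Y|.
\]
The radial retraction onto a ball of a normed space is $2$-Lipschitz. Applying this in $L^1(\gamma)$ gives \eqref{eq:adm1}.

\medskip\noindent\textbf{Step 5: either stretching or shearing moves $\bar\mu$.}
Fix $t_0\in(0,t_1]$, independent of $r$ and $\eps$, with $C_1t_0\le\kappa c_0/16$ and $12L_fDt_0\le1$. Put $c_2=t_0\kappa c_0$ and
\[
e_j=\frac{g_i(z_j)}{|g_i(z_j)|},\qquad\pi_j(x)=e_j\cdot(x-m_{j,5}(\bar\mu)),\qquad P=\sum_{j\in J}\int\chi_{j,5}|\pi_j|\dd\bar\mu .
\]
Define $\phi=|\pi_j|$ on $B(z_j,7r)$ for $j\in J$. Its values lie in $[0,13r]$, and these balls are at distance at least $13r$ from each other. So $\phi$ is $1$-Lipschitz, and we extend it to $\R^n$ with the same constant.

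For a family as in Step 4, let $\Gamma(x)=x+t_0\kappa\bar\alpha(x)g_i(z_j)$ on $B(z_j,6r)$, $j\in J$, and $\Gamma(x)=x$ elsewhere. On $B(z_j,6r)$ we have $|\Gamma(x)-x|\le r$, and hence
\[
\phi(\Gamma(x))=\big|\pi_j(x)+t_0\kappa|g_i(z_j)|\,\bar\alpha(x)\big| .
\]
We distinguish two cases.
\begin{itemize}
\item If $P\ge c_2\lambda/4$, take $k=5$ and $\xi_j=e_j$. Then $\|\bar\alpha\|_1=\min\{\lambda,P\}$, and $\bar\alpha\pi_j\ge0$ on $B(z_j,6r)$. Thus $\int(\phi\circ\Gamma-\phi)\dd\bar\mu\ge c_2\|\bar\alpha\|_1$.
\item If $P<c_2\lambda/4$, take $k=4$ and $\xi_j=\xi$. Then $\|\bar\alpha\|_1=\lambda$ by~\eqref{eq:spread}. Since $\chi_{j,5}=1$ on the support of $\chi_{j,4}$, we get $\int(\phi\circ\Gamma-\phi)\dd\bar\mu\ge c_2\lambda-2P\ge c_2\lambda/2$.
\end{itemize}
In both cases $\|\bar\alpha\|_1\ge c\lambda$ and $W(\Gamma_\#\bar\mu,\bar\mu)\ge\frac12c_2\|\bar\alpha\|_1$. Moreover,
\[
|\Gamma-(\mathrm{id}+t_0\kappa\bar\alpha g_i)|\le12L_fr\,t_0\kappa|\bar\alpha|\le\tfrac14c_2|\bar\alpha| .
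\]
Now \eqref{eq:static} at $t=t_0$ yields
\begin{equation}\label{eq:scale}
\dev(\tu,\tv)\ge\tfrac1{16}c_2\|\bar\alpha\|_1\ge c\min\{q(r),\eps/r\}.
\end{equation}

\medskip\noindent\textbf{Step 6: choice of the scale.}
If $q(r_0)\le\eps/r_0$, then $\EE(\eps)\le2\eps/r_0$, and \eqref{eq:linear} suffices. Otherwise let $r$ be the smallest of the numbers $r_0,r_0/2,r_0/4,\dots$ with $q(r)>\eps/r$. It exists because $q$ is bounded. Then $\EE(\eps)\le q(r/2)+2\eps/r\le4\eps/r$, and \eqref{eq:scale} completes the proof.
\end{proof}

\subsection{Dimension One}

On the line a Lipschitz control can split an atom, as in the example of \cite[Section~7.1]{P}. Because of this, the structure of $\bar\mu$ does not affect the order of the deviation.

Let $J$ be a class. Denote its controls $u_0,u_i$ by $u_\pm$, in such a way that $g=f(\cdot,u_+)-f(\cdot,u_-)$ satisfies $g(z_j)\ge c_0$ for $j\in J$. Then $g\ge c_0/2$ on the balls $B(z_j,2r)$, $j\in J$.

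For $|p|\le1$ let $\Psi_t(x,p)$ be the flow of $\bar f+pg$. There is $t_0\in(0,T]$, independent of $r$ and $J$, such that for $t\le t_0$
\begin{gather}
\tfrac12(x'-x)\le\Psi_t(x',p)-\Psi_t(x,p)\le2(x'-x)\qquad\text{if }x\le x',\label{eq:f1}\\
|\Psi_t(x,p')-\Psi_t(x,p)|\le\tfrac12|p'-p|,\label{eq:f2}
\end{gather}
and, whenever $x\in\spt\bar\mu$, $g(x)\ge c_0/2$ and $p\le p'$,
\begin{equation}\label{eq:f3}
\Psi_t(x,p')-\Psi_t(x,p)\ge\tfrac18c_0t\,(p'-p).
\end{equation}
Indeed, $z=\Psi_t(x',p')-\Psi_t(x,p)$ solves $\dot z=k(t)z+(p'-p)g(\Psi_t(x,p))$ with $|k|\le3L_f$. Here $g$ is bounded, and in the situation of \eqref{eq:f3} it stays above $c_0/4$ for a uniform time.

Let $\mathcal Q\subset L^1(0,1)$ be the set of bounded nondecreasing functions. Let $X_\mu\in\mathcal Q$ be the quantile function of $\mu$, and $\bar X=X_{\bar\mu}$. To a Lipschitz map $\alpha\colon\mathcal Q\to L^1(0,1)$ with $|\alpha[X]|\le\frac1{I+1}$ we associate the measure control
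\[
\tu^\alpha[\mu]=\int_0^1\delta_{X_\mu(s)}\otimes\Big(\bar u+\alpha[X_\mu](s)\,(\delta_{u_+}-\delta_{u_-})\Big)\dd s .
\]
Coupling at equal values of $s$ shows that $\tu^\alpha\in\CC_{D\lip\alpha}$. By duality,
\begin{equation}\label{eq:Dalpha}
\Delta(\tu^\alpha,\tu^{\alpha'})\le2\sup_{X\in\mathcal Q}\ \sup_{\lip\varphi\le1}\int_0^1\varphi(X)\,(\alpha[X]-\alpha'[X])\dd s .
\end{equation}
To estimate the right side, suppose that $a$ has zero integral and that $(s-s_*)a(s)\ge0$ for some $s_*\in(0,1)$. Then, for $X\in\mathcal Q$ and $\lip\varphi\le1$,
\begin{equation}\label{eq:dipole}
\Big|\int_0^1a\,\varphi(X)\dd s\Big|\le\int_0^1|a|\,|X-X(s_*)|\dd s=\int_0^1aX\dd s .
\end{equation}

\begin{prop}\label{prop:classical}
Let $p\colon(0,1)\to[-1,1]$ be measurable, and put $Y_t(s)=\Psi_t(\bar X(s),p(s))$. Suppose that $Y_t\in\mathcal Q$ and $\alpha[Y_t]=p$ for all $t\le t_0$. Then, for $t\le t_0$, $Y_t$ is the quantile function of the trajectory of $\tu^\alpha$ starting at $\bar\mu$.
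\end{prop}

\begin{proof}
In this proof constants may also depend on $\lip\alpha$. The map $F[X]=\bar f(X)+\alpha[X]g(X)$ is Lipschitz in $L^1$, and $Y_{t+h}=Y_t+hF[Y_t]+O(h^2)$ uniformly in $s$. Let $\nu_t$ be the law of $Y_t$. Put $H_l=H(\mu^N_l,\nu_{lh})$, with $H$ as in~\eqref{eq:H} and $\delta\le1$. Couple at equal values of $s$ and use Taylor's formula. For $(l+1)h\le t_0$ this gives
\[
H_{l+1}\le H_l+h\big\|F[X_{\mu^N_l}]-F[Y_{lh}]\big\|_1+Ch^2/\delta\le(1+Ch)H_l+Ch^2/\delta .
\]
Since $H_0\le\delta+h^2$, we get $W(\mu_l^N,\nu_{lh})\le C(\delta+h/\delta)$. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:lower1}
Let $n=1$, and assume \textup{(H-1)}, \textup{(H-2)} and \textup{(ND)}. Let $\tu[\mu]=\mu\otimes\bar u$. For every $\eps\in(0,1]$ some $\tv\in\CC_K$ satisfies $\Delta(\tu,\tv)\le\eps$ and $\dev(\tu,\tv)\ge c\sqrt\eps$.
\end{theorem}

\begin{proof}
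Take $r=r_0\sqrt\eps$ and a class $J$ with $\sum_{j\in J}\bar\mu(B(z_j,r))\ge c$. For $j\in J$ choose $s_j\in(0,1)$ so that
\[
a_j(s)=\sgn(s-s_j)\,\chi_{j,1}(\bar X(s))
\]
has zero integral. The sets $\{a_j\ne0\}$ are disjoint, and the numbers $w_j=\|a_j\|_1$ satisfy $c\le\sum_jw_j\le1$. With $\kappa=\min\{\frac1{I+1},\frac KD\}$ define
\[
\sigma_j[X]=\frac1{w_j}\int_0^1a_jX\dd s,\qquad
\alpha[X]=\kappa\sum_{j\in J}\min\big\{r,(6r-\sigma_j[X])_+\big\}\,a_j .
\]
Since $\sum_jw_j|\sigma_j[X]-\sigma_j[X']|\le\|X-X'\|_1$, we have $\lip\alpha\le\kappa$. Thus $\tv=\tu^\alpha\in\CC_K$. The control $\tu$ corresponds to the map $\alpha=0$. So \eqref{eq:Dalpha} and \eqref{eq:dipole} give
\[
\Delta(\tu,\tv)\le2\kappa\sum_jw_j\cdot6r\cdot r\le12r^2\le\eps .
\]

Put $p=\kappa r\sum_ja_j$ and $Y_t=\Psi_t(\bar X,p)$. We check that $Y_t$ is nondecreasing for $t\le t_0$. Let $s<s'$, $x=\bar X(s)$ and $x'=\bar X(s')$.
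\begin{itemize}
\item Suppose $p(s)<p(s')$. Then one of $x,x'$ lies in a ball $B(z_j,2r)$ with $j\in J$. Using \eqref{eq:f3} at that point, together with \eqref{eq:f1}, gives $Y_t(s)\le Y_t(s')$.
\item Suppose $p(s)\ge p(s')$. We claim that $p(s)-p(s')\le x'-x$. Note that $|p|=\chi(\bar X)$, where $\chi=\kappa r\sum_{j\in J}\chi_{j,1}$ is $1$-Lipschitz. This proves the claim if $p(s)p(s')\ge0$. If $p(s)>0>p(s')$, then $x$ and $x'$ lie in different balls. So $\chi$ vanishes at a point between them, and the claim follows again. Now \eqref{eq:f1} and \eqref{eq:f2} give $Y_t(s)\le Y_t(s')$.
\end{itemize}
On $\{a_j\ne0\}$ we have $|Y_t-\Psi_t(z_j,0)|\le5r$. Hence $\sigma_j[Y_t]\le5r$ and $\alpha[Y_t]=p$.

By Proposition~\ref{prop:classical}, the trajectories of $\tv$ and $\tu$ have quantile functions $Y_t$ and $\Psi_t(\bar X,0)$. By~\eqref{eq:f3}, their distance at time $t_0$ is at least $\frac18c_0t_0\|p\|_1\ge c\sqrt\eps$.
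\end{proof}

The next result shows that the factor $\sqrt L$ in Theorem~\ref{thm:upper}(iii) is optimal. In particular, part (i) of that theorem is false on the line.

\begin{theorem}\label{thm:L}
Let $n=1$ and $\bar\mu=\delta_{x_0}$, and assume \textup{(H-1)}, \textup{(H-2)} and \textup{(ND)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Uniformly in $L\ge1$ and $\eps\in(0,1]$,
\[
\sup\{\dev(\tu,\tv)\colon\tu\in\CC_K,\ \tv\in\CC_L,\ \Delta(\tu,\tv)\le\eps\}\asymp\min\{1,\sqrt{L\eps}\}.
\]
\item Let $L_k\ge1$ and $\eps_k\in(0,1]$. The conditions $\tu\in\CC_K$, $\tu_k\in\CC_{L_k}$ and $\Delta(\tu,\tu_k)\le\eps_k$ imply $\dev(\tu,\tu_k)\to0$ if and only if $L_k\eps_k\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (i) and the sufficiency in (ii) follow from Theorem~\ref{thm:upper}(iii) and from $\dev\le2R$.

For the converse we can take $I=1$. Let $a(s)=\sgn(s-\frac12)$ and $\sigma[X]=\int_0^1aX\dd s\ge0$. For $p\in(0,\frac12]$ put
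\[
\alpha[X]=p\,a,\qquad\alpha_L[X]=\min\{p,L\sigma[X]/D\}\,a .
\]
Then $\tu=\tu^\alpha$ belongs to $\CC_0$, and $\tv_L=\tu^{\alpha_L}$ belongs to $\CC_L$. By \eqref{eq:Dalpha} and \eqref{eq:dipole},
\[
\Delta(\tu,\tv_L)\le2\max_{\sigma\ge0}\sigma\,(p-L\sigma/D)_+=\frac{Dp^2}{2L}.
\]
By \eqref{eq:f3} and Proposition~\ref{prop:classical}, the two trajectories have quantile functions $\Psi_t(x_0,pa)$ and $\Psi_t(x_0,0)$ for $t\le t_0$. Thus $\tu$ splits the atom while $\tv_L$ does not, and $\dev(\tu,\tv_L)\ge\frac18c_0t_0p$.

For (i), take $p=\min\{\frac12,\sqrt{2L\eps/D}\}$. For (ii), suppose that $L_k\eps_k\not\to0$, and fix $p$ with $Dp^2/2\le L_k\eps_k$ for infinitely many $k$. Take $\tu_k=\tv_{L_k}$ for these $k$, and $\tu_k=\tu$ for the others.
\end{proof}

\section{The Optimal Modulus}\label{sec:modulus}

We now combine the two preceding sections. The modulus of stability at $\bar\mu$ is
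\[
\omega(\eps)=\sup\{\dev(\tu,\tv)\colon\tu,\tv\in\CC_K,\ \Delta(\tu,\tv)\le\eps\}.
\]

\begin{theorem}\label{thm:main}
Assume \textup{(H-1)}, \textup{(H-2)} and \textup{(ND)}. For $\eps\in(0,1]$,
\[
\omega(\eps)\asymp\sqrt\eps\quad\text{if }n=1,\qquad
\omega(\eps)\asymp\inf_{0<r\le1}\Big\{q(r)+\frac\eps r\Big\}\quad\text{if }n\ge2 .
\]
\end{theorem}

\begin{proof}
The upper bounds are parts (iii) and (ii) of Theorem~\ref{thm:upper}. The lower bounds are Theorems~\ref{thm:lower1} and~\ref{thm:lowerN}.
\end{proof}

\begin{corollary}
Let $n\ge2$, and assume \textup{(H-1)}, \textup{(H-2)} and \textup{(ND)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\omega(\eps)=O(\eps)$ if and only if $\bar\mu$ has finite support.
\item If $\omega(\eps)=O(\eps^s)$ for some $s>\frac12$, then $\bar\mu$ is purely atomic.
\item If $\bar\mu$ has a nonzero absolutely continuous part, then $\omega(\eps)\asymp\sqrt\eps$.
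\item If $\bar\mu=(2^a-1)\sum_{k\ge1}2^{-ak}\delta_{2^{-k}e}$ with $a>0$ and $|e|=1$, then $\omega(\eps)\asymp\eps^{(1+a)/(2+a)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $\EE(\eps)<A\eps^s$ for all $\eps\in(0,1]$, with $s\le1$ and $A\ge1$. For each $\eps$ there is $r$ with $q(r)+\eps/r\le A\eps^s$. As $q$ is nondecreasing,
\begin{equation}\label{eq:qbound}
q(\eps^{1-s}/A)\le A\eps^s .
\end{equation}

(i) If the support is finite, then $q(r)=0$ for some $r>0$. Conversely, \eqref{eq:qbound} with $s=1$ gives $q(1/A)=0$. Then $\spt\bar\mu$ is $1/A$-separated and compact, hence finite.

(ii) We may assume $s<1$. By~\eqref{eq:qbound}, $q(r)=O(r^{s/(1-s)})$, and this exponent exceeds $1$. So there are $2^{-k}$-separated sets $S_k$ with $\sum_k2^k\int\dist(x,S_k)\dd\bar\mu<\infty$. Hence $\bar\mu$ is concentrated on the union of the sets
\[
A_l=\{x\colon\dist(x,S_k)\le2^{-k}/10\text{ for all }k\ge l\}.
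\]
The distance between two points of $A_l$ avoids $(\frac152^{-k},\frac452^{-k})$ for every $k\ge l$. These intervals cover $(0,\frac452^{-l})$, so $A_l$ is countable.

(iii) The density of the absolutely continuous part is at least some $c>0$ on a bounded set $\Omega$ of positive volume. For $r,\theta\le1$, the $\theta r$-neighbourhood of an $r$-separated set meets $\Omega$ in volume at most $C\theta^n$. Taking $\theta$ small gives $q(r)\ge cr$. Thus $q(r)\asymp r$ and $\EE(\eps)\asymp\sqrt\eps$.

(iv) Moving the atoms with $2^{-k}<r$ to the origin gives $q(r)\le Cr^{1+a}$. Next choose $k$ with $r/4<2^{-k}\le r/2$. The atoms of indices $k$ and $k+1$ are at a distance in $(r/8,r/4]$. Given an $r$-separated set, one of them is therefore at distance at least $r/16$ from it. So $q(r)\asymp r^{1+a}$, and the claim follows by minimizing $r^{1+a}+\eps/r$.
\end{proof}

\section{Compactness of the Set of Trajectories}\label{sec:closure}

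In \cite[Theorem~7]{GGP}, a uniform limit of trajectories is shown to be a weak solution for some measure vector field. Stability in the Wasserstein distance identifies the limit as the trajectory of a control in the same class.

\begin{theorem}
Assume \textup{(H-1)} and \textup{(H-2)}. The trajectories starting at $\bar\mu$ of the controls in $\CC_K$ form a compact subset of $C([0,T];\PP(B_R))$.
\end{theorem}

\begin{proof}
Let $\tu_k\in\CC_K$. By~\eqref{eq:WW}, for every integer $j\ge1$ these controls are $(1+K)$-Lipschitz maps between the compact spaces $\PP(B_j)$ and $\PP(B_j\times U)$. By the Ascoli--Arzel\`a theorem and a diagonal argument, a subsequence converges, uniformly on each $\PP(B_j)$, to a measure control $\tu$.

Given $\mu,\nu\in\PP_c(\R^n)$, take plans that realize $\WW(\tu_k[\mu],\tu_k[\nu])$ up to $1/k$. Any weak limit point is a plan between $\tu[\mu]$ and $\tu[\nu]$ with optimal $(x,y)$-marginal and cost at most $KW(\mu,\nu)$. Hence $\tu\in\CC_K$. By Theorem~\ref{thm:upper}, $\dev(\tu,\tu_k)\to0$ along the subsequence.
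\end{proof}

\appendix
\section{Wasserstein Distance and Transference Plans}\label{sec:app}

A plan, or coupling, between two probability measures is a measure on the product space that has them as marginals. The distance $W$ is the minimum, over all plans, of the integral of the distance. On $\R^n\times U$ we use the distance $|x-y|+d(u,u')$. For compactly supported measures we rely on the following facts; see~\cite{S,V}.
\begin{itemize}
\item \textsl{Duality.} $W(\mu,\nu)=\max_{\lip\phi\le1}\int\phi\dd(\mu-\nu)$. For a maximizer $\phi$, the difference $\phi(x)-\phi(y)$ equals the distance from $x$ to $y$ almost everywhere for every optimal plan.
\item \textsl{Compactness.} The probability measures on a compact metric space form a compact space for $W$, which metrizes weak convergence there.
\item \textsl{Gluing.} Two probability measures with a common marginal are marginals of one measure on the triple product.
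\item \textsl{The line.} Let $X_\mu(s)=\inf\{x\colon\mu((-\infty,x])\ge s\}$ for $s\in(0,1)$. The law of $(X_\mu,X_\nu)$ is the only plan with monotone support. It minimizes $\int\eta(x-y)\dd\gamma$ for every convex $\eta$. In particular $W(\mu,\nu)=\|X_\mu-X_\nu\|_1$.
\end{itemize}

Let $P,Q\in\PP_c(\R^n\times U)$ have first marginals $\mu,\nu$. Following~\cite{P,GGP}, $\WW(P,Q)$ is the infimum of $\int d(u,u')\dd S(x,u,y,u')$ over the plans $S$ between $P$ and $Q$ whose $(x,y)$-marginal is optimal for $W(\mu,\nu)$. Directly from the definition,
\begin{equation}\label{eq:WW}
W(P,Q)\le\WW(P,Q)+W(\mu,\nu).
\end{equation}

\end{document}
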